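# Dynamic programming for ergodic control with partial observations under polynomial drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ergodic control of a partially observed Markov chain with bounded continuous cost, compact control space and dominated observation laws. The transition kernel is continuous in total variation, is minorized on compact sets, and satisfies the drift inequality $Q_u\mathscr V\le \mathscr V-c\mathscr V^{1-1/a}+C$ for an inf-compact $\mathscr V$. If $a$ exceeds the golden ratio, the dynamic programming equation has a concave solution on the laws that integrate $\mathscr V$, and it yields a stationary optimal control. For every smaller $a>1$ we give a model in which differences of the discounted value functions diverge. More generally, for initial laws that integrate $\mathscr V^{b/a}$, $1<b\le a$, the two cases are separated by the curve $b(a-1)=1$; the curve itself is left open. The examples show that the key estimate of Borkar (2003) fails under the hypotheses made there. The positive result extends to nondegenerate diffusions with bounded, sufficiently regular coefficients.

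## 1. Introduction

Borkar (2003) considered ergodic control of a partially observed chain on a Euclidean space. He assumed a positive continuous transition density, a Liapunov inequality $Q_u\mathscr V-\mathscr V\le -h+CI_B$ with $h$ tending to infinity, and $E\mathscr V(X_n)=o(n)$. His main theorem is a pair of dynamic programming inequalities on the laws that integrate $\mathscr V$, with a counterpart for diffusions. Borkar and Budhiraja (2004) replaced the pair by a single equation.

The derivation rests on a coupling bound for differences of discounted value functions (Borkar, 2003, Lemma 3.4). A gap in its finite state precursor (Borkar, 2000) was pointed out and corrected in Borkar (2007). The other general conditions known to us for solvability of the equation require one of the following:

- a finite state space (Platzman, 1980; Hsu et al., 2006; Hsu, 2026);
- uniformly comparable transition laws (Stettner, 2019);
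- a compact state space and a contracting filter (Demirci et al., 2024).

This article determines, on the polynomial scale, how much stability is needed. Take $h=c\mathscr V^{1-1/a}$, and consider initial laws that integrate $\mathscr V^{b/a}$, where $1<b\le a$.

- If $b(a-1)>1$, we obtain a single dynamic programming equation (Theorem 3.1). Continuity in total variation and a local minorization replace the positive density, and the hypothesis $E\mathscr V(X_n)=o(n)$ is dropped. Theorem 6.1 is the analogue for diffusions.
- If $b(a-1)<1$, the vanishing discount limit can be infinite, even with a positive continuous density (Theorem 4.1).

For $b=a$ the threshold is the golden ratio $(1+\sqrt5)/2$. Our drift condition is stronger than that of Borkar (2003), but some strengthening is unavoidable: Theorem 4.1 provides models that satisfy all the hypotheses of that paper and violate its Lemma 3.4. We do not settle the case $b(a-1)=1$, and we claim sharpness only in discrete time.

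The proof uses neither a coupling of two controlled chains nor filter stability. We use the splitting of Athreya and Ney (1978) and Nummelin (1978) to dominate one unnormalized filter by a multiple of another, up to a remainder. Turning domination into a bound on value functions by concavity is an idea of Platzman (1980); see also Hsu et al. (2006) and Stettner (2019). The new step is the treatment of the remainder, through two inequalities that bound the growth and the Hölder modulus of the value function in terms of each other.

Section 2 describes the discrete problem and Section 3 carries out the vanishing discount limit. Section 4 contains the counterexamples. Section 5 describes the continuous time problem. Section 6 treats it through an embedded discrete problem, as in Borkar (2003).

## 2. The discrete problem

The state space $S$ and the observation space $W$ are Polish, and the control space $U$ is compact metric. For a finite measure $\mu$ write $\mu(f)=\int f\,d\mu$ and $|\mu|=\mu(S)$. The total variation norm is $\|\cdot\|$, and $\mathscr P(S)$ carries the weak topology. Given the state $x$ and the control $u$, the next state and observation have law

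$$p(x,u,dz,dy)=M_{u,y}(x,dz)\,\eta(dy),$$

where $\eta\in\mathscr P(W)$ and $M$ is a nonnegative measurable kernel. Put $Q_uf(x)=\int f(z)\,p(x,u,dz,dy)$. The running cost $k$ is bounded and continuous on $S\times U$, and we normalize it so that $0\le k\le1$. We assume the following.

**(A1)** The map $(x,u)\mapsto p(x,u,\cdot)$ is continuous in total variation.

**(A2)** There are $a>1$, $c\in(0,1]$, $C_0\ge1$ and a continuous $\ell:S\to[1,\infty)$, with compact sublevel sets $B_R=\{\ell\le R\}$, such that
$$Q_u\ell^a\le \ell^a-c\,\ell^{a-1}+C_0,\qquad u\in U.$$

**(A3)** For every $R$ there are $\delta_R\in(0,\frac12]$ and a kernel $\kappa^R_{u,y}(dz)$ such that, for all $u$,
$$M_{u,y}(x,\cdot)\ge\kappa^R_{u,y}\quad(x\in B_R,\ y\in W),\qquad \int|\kappa^R_{u,y}|\,\eta(dy)=\delta_R .$$

With $\mathscr V=\ell^a$, (A2) is the polynomial drift condition of Jarner and Roberts (2002). A geometric drift condition implies it for every $a$.

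In Borkar (2003), $M_{u,y}(x,dz)=\varphi(x,u,z,y)\,dz$ with $\varphi$ positive and continuous. Then (A1) follows from Scheffé's lemma, and (A3) follows by bounding $\varphi$ below on a compact set. If instead $p=T(x,u,dz)g(z,y)\eta(dy)$, then (A1) and (A3) follow from the corresponding properties of $T$, for any measurable observation density $g\ge0$.

We use wide sense admissible controls (Fleming and Pardoux, 1982). Such a control is a law $P_0$ for the control and observation sequences $\{Z_n\}$, $\{Y_n\}$ under which $Y_{n+1}$ has law $\eta$ and is independent of $\mathscr G_n=\sigma(Z_0,Y_1,Z_1,\dots,Y_n,Z_n)$. Put $M_n=M_{Z_{n-1},Y_n}$. For a finite measure $\mu$, define $P_\mu$ on $\mathscr F_n=\mathscr G_n\vee\sigma(X_0,\dots,X_n)$ by

$$P_0(d\omega)\,\mu(dx_0)\,M_1(x_0,dx_1)\cdots M_n(x_{n-1},dx_n).\tag{1}$$

The unnormalized filter $\mu_n=\mu M_1\cdots M_n$ is linear in $\mu$. It satisfies $E_\mu[\xi f(X_n)]=E_0[\xi\mu_n(f)]$ for nonnegative $f$ and nonnegative $\mathscr G_n$-measurable $\xi$. In particular $|\mu_n|$ is a $P_0$-martingale. The filter is $\pi_n=\mu_n/|\mu_n|$, and the cost to be minimized is

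$$\limsup_{n\to\infty}\frac1n\sum_{m<n}E_{\pi_0}k(X_m,Z_m).$$

Functions of probability measures are extended to finite measures by positive homogeneity. Thus $\int V(\pi M_{u,y})\eta(dy)$ is the expectation of $V(\pi_1)$ given $\pi_0=\pi$ and $Z_0=u$. For $1<b\le a$ let

$$\mathscr P_b=\{\pi\in\mathscr P(S):\pi(\ell^b)<\infty\},\qquad \mathscr K_R=\{\pi\in\mathscr P(S):\pi(\ell^b)\le R\}.$$

The sets $\mathscr K_R$ are compact. The letter $C$ denotes constants that depend only on the data; any further dependence is displayed.

Put $q=1/a$, $c_1=c/(2a)$, $R_0=(2C_0/c)^{1/(a-1)}$ and $B=B_{R_0}$. Outside $B$ we have $Q_u\ell^a\le\ell^a-\frac c2\ell^{a-1}$, and hence $(Q_u\ell^a)^q\le \ell-c_1$. Jensen's inequality and the tangent line bound for concave powers give

$$Q_u\ell^r\le\ell^r-\tfrac{rc}{a}\ell^{r-1}+C_0\quad(1\le r\le a),\qquad Q_u\ell\le\ell-c_1+C_0I_B.\tag{2}$$

**Lemma 2.1.** *Let $O_t^R=\#\{0\le n<t:X_n\notin B_R\}$. There is $R_1\ge R_0$ such that for all $R\ge R_1$, $t\ge1$, all controls and all finite $\mu$,*

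$$E_\mu O_t^R\le C\big(\mu(\ell)+tR^{1-a}|\mu|\big),$$
$$P_\mu(O_t^R>t/4)\le C\big(t^{-a}\mu(\ell^a)+t^{1-(a\wedge2)}|\mu|\big).$$

**Proof.** It suffices to take $\mu=\delta_x$. Let $\tau_0<\tau_1<\cdots$ be the times of the visits to $B$. We use the supermartingale of Douc et al. (2004). The function $v\mapsto(v^q+s)^a$ is increasing and concave for $s\ge0$. Hence $(\ell(X_n)+c_1n)^a$, stopped at $\tau_0$, is a supermartingale. It follows that $E\tau_0^a\le C\ell^a(x)$ and $E\tau_0\le C\ell(x)$.

Let $\xi_i$ count the times $n\in(\tau_{i-1},\tau_i)$ with $X_n\notin B_R$. Given $\mathscr F_{\tau_{i-1}}$, the mean of $\ell^a(X_{\tau_{i-1}+1})$ is at most $R_0^a+C_0$. The preceding bound and the drift inequality outside $B$ therefore give

$$E[\xi_i^a\mid\mathscr F_{\tau_{i-1}}]\le C,\qquad \tfrac c2R^{a-1}E[\xi_i\mid\mathscr F_{\tau_{i-1}}]\le R_0^a+C_0 .$$

Since $O_t^R\le\tau_0+\xi_1+\dots+\xi_t$, the first claim follows.

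Choose $R_1$ so that the conditional means of the $\xi_i$ are at most $1/16$. If $O_t^R>t/4$, then either $\tau_0>t/8$ or
$$\sum_{i\le t}\big(\xi_i-E[\xi_i\mid\mathscr F_{\tau_{i-1}}]\big)>t/16.$$
Martingale differences satisfy $E|\sum d_i|^r\le2\sum E|d_i|^r$ for $1\le r\le2$ (von Bahr and Esseen, 1965). Apply this with $r=a\wedge2$, and use Markov's inequality on both events. □

## 3. The vanishing discount limit

Throughout this section

$$1<b\le a,\qquad b(a-1)>1.\tag{3}$$

Fix $\beta<1-q$ so close to $1-q$ that, with $\theta=\beta+q<1$,

$$\vartheta:=\min\{b\beta-q,\ b\theta-1\}>0.$$

This is possible by (3). In particular $a\beta>q$, that is, $\beta>q^2$.

For $\alpha\in(0,1)$ let $V_\alpha(\mu)=\inf E_0\sum_n\alpha^n\mu_n(k(\cdot,Z_n))$, the infimum being over all controls. As an infimum of positive linear functionals, $V_\alpha$ is positively homogeneous and superadditive, and

$$0\le V_\alpha(\nu+\rho)-V_\alpha(\nu)\le|\rho|/(1-\alpha).\tag{4}$$

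By (A1), the functions $x\mapsto\int f\,dp(x,u,\cdot)$ with $|f|\le1$ and $u\in U$ form a bounded equicontinuous family. Weak convergence is uniform over such families (Ranga Rao, 1962). Therefore

$$d(\pi,\pi'):=\sup_u\int\|(\pi-\pi')M_{u,y}\|\,\eta(dy)\to0\quad\text{as }\pi'\to\pi.\tag{5}$$

Together with (A1), this makes the transition kernel of the filter weakly continuous. By the standard theory of discounted problems (Bertsekas and Shreve, 1978, Chapter 9), $V_\alpha$ is continuous and optimal controls exist. Moreover, for each $t\ge1$,

$$V_\alpha(\mu)=\min E_0\Big[\sum_{n<t}\alpha^n\mu_n(k(\cdot,Z_n))+\alpha^tV_\alpha(\mu_t)\Big],\tag{6}$$

and an optimal control attains the minimum.

Put $L=4/c_1$, $\varepsilon_0=c_1/(2C_0)$ and $v_\alpha=\inf_{\pi\in\mathscr P(S)}[V_\alpha(\pi)+L\pi(\ell)]\ge0$. For measures that integrate $\ell$, define

$$F(\mu)=V_\alpha(\mu)+L\mu(\ell)-v_\alpha|\mu|,\qquad D(\nu,\rho)=F(\nu+\rho)-F(\nu).$$

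The function $F$ is nonnegative, homogeneous and superadditive. It is therefore *monotone* in $\mu$. We suppress its dependence on $\alpha$; none of the constants below depends on $\alpha$.

**Lemma 3.1.** *Under any control,*

$$F(\mu)\le t|\mu|+L\mu(\ell)+E_0F(\mu_t).\tag{7}$$

*Under a control that is optimal for $\nu$,*

$$E_0F(\nu_t)\le F(\nu)+t|\nu|+L\big(E_0\nu_t(\ell)-\nu(\ell)\big)\le F(\nu)+Ct|\nu|,\tag{8}$$

$$D(\nu,\rho)\le t|\rho|+L\rho(\ell)+E_0D(\nu_t,\rho_t).\tag{9}$$

*There is also a probability measure $\nu^*$ on $B$, depending on $\alpha$, with $F(\nu^*)\le1/\varepsilon_0$.*

**Proof.** Inequalities (7) and (8) follow from (6), (2) and the bound $0\le(1-\alpha^t)V_\alpha(\mu_t)\le t|\mu_t|$. Using in (6) for $\nu+\rho$ the control that is optimal for $\nu$, we get

$$V_\alpha(\nu+\rho)-V_\alpha(\nu)\le t|\rho|+\alpha^tE_0[V_\alpha(\nu_t+\rho_t)-V_\alpha(\nu_t)].$$

By (4) the factor $\alpha^t$ may be dropped, and (9) follows.

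Finally take $\pi$ with $F(\pi)\le1$. By (8) with $t=1$ and (2), we have $0\le2-Lc_1+LC_0\pi(B)$, that is, $\pi(B)\ge\varepsilon_0$. Monotonicity shows that $\nu^*=\pi(\cdot\mid B)$ has the required property. □

The next lemma takes the place of a coupling.

**Lemma 3.2.** *Fix a control, finite measures $\nu,\rho$, and $R\ge R_1$, $t\ge1$. There are a random variable $\Gamma\ge0$, a random measure $0\le\rho^\circ\le\rho_t$ and an event $G$, all $\mathscr G_t$-measurable, such that*

$$\rho_t\le\Gamma\nu_t+\rho^\circ,\qquad E_0[\Gamma|\nu_t|]\le2|\rho|/\delta_R,\tag{10}$$

$$P_\nu(G^c)\le C\big(\nu(\ell)/t+R^{1-a}|\nu|\big),\tag{11}$$

$$E_0[|\rho^\circ|;G]\le Ct^{-a}\rho(\ell^a)+\omega_R(t)|\rho|.\tag{12}$$

*Here $\omega_R(t)=Ct^{1-(a\wedge2)}+(1-\delta_R)^{t/4}$, which tends to zero as $t\to\infty$.*

**Proof.** Let $\iota_n=I\{\nu_n(B_R)>|\nu_n|/2\}$ and $\kappa_{n+1}=\kappa^R_{Z_n,Y_{n+1}}$. Define

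$$M^\circ_{n+1}(x,\cdot)=M_{n+1}(x,\cdot)-\iota_nI_{B_R}(x)\kappa_{n+1},\qquad\rho_n^\circ=\rho M_1^\circ\cdots M_n^\circ,$$

$$\Gamma_n=\sum_{m<n:\ \iota_m=1}\frac{\rho_m^\circ(B_R)}{\nu_m(B_R)} .$$

We have $\rho_n^\circ M_{n+1}=\rho_{n+1}^\circ+\iota_n\rho_n^\circ(B_R)\kappa_{n+1}$ and $\nu_{n+1}\ge\nu_n(B_R)\kappa_{n+1}$. By induction, $\rho_n\le\Gamma_n\nu_n+\rho_n^\circ$. Since $|\nu_n|$ is a martingale,

$$E_0[\Gamma_t|\nu_t|]\le2\sum_{n<t}E_0[\iota_n\rho_n^\circ(B_R)]=\frac2{\delta_R}\big(|\rho|-E_0|\rho_t^\circ|\big).$$

This proves (10) with $\Gamma=\Gamma_t$ and $\rho^\circ=\rho^\circ_t$.

Let $G=\{\sum_{n<t}\iota_n\ge t/2\}$. Since $P_\nu(\iota_n=0)\le2P_\nu(X_n\notin B_R)$, we have $P_\nu(G^c)\le4E_\nu O_t^R/t$. Lemma 2.1 gives (11).

Define $P^\circ\le P_\rho$ on $\mathscr F_t$ by (1), with $\rho$ and $M_n^\circ$ in place of $\mu$ and $M_n$. The left side of (12) is $P^\circ(G)$. Let $J=\sum_{n<t}\iota_nI_{B_R}(X_n)$. Because
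$$E_0[M^\circ_{n+1}(x,S)\mid\mathscr G_n]=1-\delta_R\iota_nI_{B_R}(x),$$
successive conditioning gives $\int(1-\delta_R)^{-J}dP^\circ=|\rho|$. On $G\cap\{O_t^R\le t/4\}$ we have $J\ge t/4$. Thus

$$P^\circ(G)\le(1-\delta_R)^{t/4}|\rho|+P_\rho(O_t^R>t/4),$$

and Lemma 2.1 gives (12). □

We now introduce the two quantities to be compared. Let $H\ge1$. For $\nu,\rho$ that integrate $\ell^a$, with $\mu=\nu+\rho$, put

$$\Phi(\nu,\rho)=|\rho|^{\beta}\,\mu(\ell^a+H)^q\,|\mu|^{1-\theta}+|\rho|^{\beta-q^2}\rho(\ell^a)^{q^2}|\mu|^{1-\beta}.$$

Let $N_H$ and $\Delta_H$ be the least constants such that, for all such measures,

$$F(\mu)\le N_H\,|\mu|^{1-q}\mu(\ell^a+H)^q,\qquad D(\nu,\rho)\le\Delta_H\,\Phi(\nu,\rho).$$

Both are finite for fixed $\alpha$. Indeed, (4) gives $D(\nu,\rho)\le(L+(1-\alpha)^{-1})\rho(\ell)$, we have $F(\mu)=D(0,\mu)$, and

$$\rho(\ell)\le|\rho|^{1-q}\rho(\ell^a)^q\le\Phi(\nu,\rho).\tag{13}$$

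In each term of $\Phi$ the exponents are positive and sum to one. So if $\nu'+\rho'\le\mu'$ are random measures and $\mathcal E$ is an event, Hölder's inequality gives

$$E_0[\Phi(\nu',\rho');\mathcal E]\le e^{\beta}A_1^q\,g^{1-\theta}+e^{\beta-q^2}A_2^{q^2}g^{1-\beta},\tag{14}$$

where $e=E_0[|\rho'|;\mathcal E]$, $g=E_0[|\mu'|;\mathcal E]$, $A_1=E_0\mu'(\ell^a+H)$ and $A_2=E_0\rho'(\ell^a)$.

**Lemma 3.3.** *There are $H_0$ and $C$ such that $\Delta_H\le C(1+N_H)$ for all $H\ge H_0$ and all $\alpha$.*

**Proof.** By homogeneity, take $\mu=\nu+\rho$ of mass one, with $\rho\neq0$. Put
$$\varepsilon=|\rho|,\qquad A=\mu(\ell^a+H),\qquad r=(\rho(\ell^a)/\varepsilon)^q .$$
Then $\Phi:=\Phi(\nu,\rho)=\varepsilon^\beta(A^q+r^q)$. We shall choose $K\ge1$, then $R\ge R_1$, then $H_0$.

If $\varepsilon>1/R$, then $D(\nu,\rho)\le F(\mu)\le N_HR^\beta\Phi$. So suppose $\varepsilon\le1/R$. Use a control that is optimal for $\nu$, and apply Lemma 3.2 with

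$$t=\lceil Kr+RA^q\rceil .$$

We have $A\ge H$ and $Kr\le r^a+K^{a/(a-1)}$. Hence there is $H_0=H_0(K,R)$ such that for $H\ge H_0$,

$$t\le Kr+A,\qquad t\le r^a+A,\qquad\omega_R(t)\le K^{-a}.$$

Apply (14) to $(\nu_t,\rho^\circ)$ with $\mu'=\mu_t$. By (A2),

$$A_1\le A+C_0t\le CK(A+r),\qquad A_2\le\varepsilon(r^a+C_0t)\le C\varepsilon(r^a+A).$$

For $\mathcal E=G$ we have $g\le1$, and $e\le CK^{-a}\varepsilon$ by (12). For $\mathcal E=G^c$ we have $e\le\varepsilon$. In this case (11) and $\nu(\ell)\le A^q$ give $g\le P_\nu(G^c)+\varepsilon\le C(R^{-1}+R^{1-a})$. Adding the two contributions,

$$E_0\Phi(\nu_t,\rho^\circ)\le C\Big(K^{q-a\beta}+K^q(R^{-1}+R^{1-a})^{1-\theta}\Big)\Phi,$$

with $C$ independent of $K,R,H$. Since $a\beta>q$, we can fix $K$ and then $R$ so that

$$E_0\Phi(\nu_t,\rho^\circ)\le\tfrac12\Phi.\tag{15}$$

By (10) and monotonicity, $F(\mu_t)\le(1+\Gamma)F(\nu_t+\rho^\circ)$. Both $F(\nu_t+\rho^\circ)$ and $D(\nu_t,\rho_t)$ are at most $F(\mu_t)$. Hence

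$$D(\nu_t,\rho_t)\le(\Gamma\wedge1)F(\mu_t)+D(\nu_t,\rho^\circ).$$

By (10), $E_0[(\Gamma\wedge1)|\mu_t|]\le(1+2/\delta_R)\varepsilon$. Hölder's inequality then gives

$$E_0[(\Gamma\wedge1)F(\mu_t)]\le CN_H\,\varepsilon^{1-q}A_1^q\le CN_H\Phi .$$

By (13), $\rho(\ell)\le\varepsilon r\le\Phi$, so $t\varepsilon+L\rho(\ell)\le C\Phi$. Substituting these bounds and (15) into (9), we obtain

$$D(\nu,\rho)\le\big(C(1+N_H)+\tfrac12\Delta_H\big)\Phi .$$

Take the supremum and use $\Delta_H<\infty$. □

**Lemma 3.4.** *For some $H\ge H_0$, both $N_H$ and $\Delta_H$ are bounded uniformly in $\alpha$.*

**Proof.** Let $\mu$ be a probability measure with $A=\mu(\ell^a+H)<\infty$.

*Step 1: the case $\mu(B)\ge\varepsilon_0$.* Use a control that is optimal for $\nu=\nu^*$, and apply Lemma 3.2 with $\rho=\mu$. Put $\delta=\delta_{R_0}$. By (11), fix $R$ and $t_0$ so that $P_\nu(G^c)\le\delta/4$ for $t\ge t_0$. Let
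$$\Lambda=8/(\delta\delta_R),\qquad \mathcal E=G\cap\{\Gamma\le\Lambda\}.$$
By (10), $P_\nu(\mathcal E^c)\le\delta/2$.

Consider the measure $\tilde P$ on $\mathscr G_t$ with $P_0$-density $|\kappa^{R_0}_{Z_0,Y_1}M_2\cdots M_t|$. It has mass $\delta$, and (A3) gives $P_\nu\ge\tilde P$ and $P_\mu\ge\varepsilon_0\tilde P$. Therefore

$$P_\mu(\mathcal E)\ge\varepsilon_0\delta/2.\tag{16}$$

Take $t=\lceil KA^q\rceil$, with a new parameter $K\ge1$. If $H$ is large in terms of $K$, then $t_0\le t\le A$ and $\omega_R(t)\le K^{-a}$. On $\mathcal E$, monotonicity gives

$$F(\mu_t)\le F(\Lambda\nu_t+\rho^\circ)\le\Lambda F(\nu_t)+\Delta_H\Phi(\Lambda\nu_t,\rho^\circ).$$

By (8), $E_0F(\nu_t)\le Ct$. In (14) with $\mu'=\Lambda\nu_t+\mu_t$, we have $e\le CK^{-a}$, $g\le C$ and $A_1,A_2\le CA$. Together with Lemma 3.3 this yields

$$E_0[F(\mu_t);\mathcal E]\le Ct+C(1+N_H)K^{q-a\beta}A^q.$$

On the complement, Hölder's inequality and (16) give

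$$E_0[F(\mu_t);\mathcal E^c]\le N_H(1-\varepsilon_0\delta/2)^{1-q}(A+C_0t)^q .$$

Since $t\le2KA^q$, inequality (7) becomes

$$\frac{F(\mu)}{A^q}\le CK+N_H\Big[CK^{q-a\beta}+(1-\varepsilon_0\delta/2)^{1-q}(1+2C_0KH^{q-1})^q\Big].$$

Fix $K$ large. Then there is $\varrho<1$ such that, for all sufficiently large $H$,

$$F(\mu)\le(C+\varrho N_H)A^q.\tag{17}$$

*Step 2: general $\mu$.* Use a constant control, and let $T=\min\{n\ge0:\pi_n(B)\ge\varepsilon_0\}$. By (2), $\pi_n(\ell)$ has drift at most $-c_1/2$ before $T$. So $E_\mu T\le2\mu(\ell)/c_1\le CA^q$, and by (A2),

$$E_\mu\pi_T(\ell^a+H)\le A+C_0E_\mu T\le A(1+CH^{q-1}).$$

By (6), $V_\alpha(\pi_n)+n$ is a submartingale. Optional stopping, (17) and Jensen's inequality give

$$F(\mu)\le E_\mu T+L\mu(\ell)+E_\mu F(\pi_T)\le\big[C+(C+\varrho N_H)(1+CH^{q-1})^q\big]A^q .$$

Choose $H$ so large that also $\varrho(1+CH^{q-1})^q<1$. Since $N_H$ is finite, it is bounded uniformly in $\alpha$. Lemma 3.3 then bounds $\Delta_H$. □

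Fix this $H$ and a law $\pi^*\in\mathscr P_b$. Put $\bar V_\alpha(\mu)=V_\alpha(\mu)-|\mu|V_\alpha(\pi^*)$.

**Lemma 3.5.** *For all $\alpha$ and all $\pi\in\mathscr P_b$,*

$$|\bar V_\alpha(\pi)|\le C\pi(\ell^b)^\theta.\tag{18}$$

*For all $\mu,\mu'$ that integrate $\ell^b$ and all integers $J\ge0$,*

$$|\bar V_\alpha(\mu)-\bar V_\alpha(\mu')|\le C\Big(2^J\|\mu-\mu'\|^\beta|\mu+\mu'|^{1-\beta}+2^{-J\vartheta}(\mu+\mu')(\ell^b)\Big).\tag{19}$$

**Proof.** Suppose $|\mu|\le1$ and $\mu(\ell^b)\le R$, with $R\ge1$. Let $\mu^j$ be the restriction of $\mu$ to $\{\ell<2^j\}$, so that $\mu^0=0$. For $\rho=\mu^{j+1}-\mu^j$ we have

$$|\rho|\le R2^{-jb},\qquad\rho(\ell^a)\le2^{(j+1)a}|\rho|,\qquad\mu^{j+1}(\ell^a)\le R2^{(j+1)(a-b)}.$$

By Lemma 3.4,

$$D(\mu^j,\rho)\le C(R2^{-jb})^\beta\big(R^q2^{j(1-bq)}+2^{jq}\big)\le CR^\theta2^{-j\vartheta}.$$

For fixed $\alpha$, (4) gives $F(\mu^j)\to F(\mu)$. Summing over $j\ge J$,

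$$0\le F(\mu)-F(\mu^J)\le CR^\theta2^{-J\vartheta}.\tag{20}$$

Now $\bar V_\alpha(\mu)=F(\mu)-L\mu(\ell)-|\mu|\big(F(\pi^*)-L\pi^*(\ell)\big)$, and $\pi(\ell)\le\pi(\ell^b)^\theta$. So (20) with $J=0$ gives (18).

For (19), normalize $|\mu+\mu'|=1$ and take $R=(\mu+\mu')(\ell^b)$. By monotonicity and Lemma 3.4,

$$F(\mu^J)-F(\mu'^J)\le D\big(\mu'^J,(\mu^J-\mu'^J)^+\big)\le C2^J\|\mu-\mu'\|^\beta,$$

and the same holds with $\mu,\mu'$ interchanged. Also $|\mu(\ell)-\mu'(\ell)|\le2^J\|\mu-\mu'\|+R2^{-J(b-1)}$, and $\vartheta\le b-1$. Combining these bounds with (20) proves (19). □

These estimates give the dynamic programming principle.

**Theorem 3.1.** *Assume* (A1)–(A3), *$1<b\le a$ and $b(a-1)>1$. There are $\gamma\in\mathbb R$, $\theta<1$ and a concave $V:\mathscr P_b\to\mathbb R$, continuous on each $\mathscr K_R$ and satisfying $|V(\pi)|\le C\pi(\ell^b)^\theta$, such that*

$$V(\pi)+\gamma=\min_{u\in U}\Big[\pi(k(\cdot,u))+\int V(\pi M_{u,y})\,\eta(dy)\Big],\qquad\pi\in\mathscr P_b.\tag{21}$$

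*The constant $\gamma$ is the optimal ergodic cost for every $\pi_0\in\mathscr P_b$. A measurable minimizer $v(\cdot)$ in* (21) *exists. For any such $v$, the control $Z_n=v(\pi_n)$ is optimal, and*

$$\Big|\sum_{m<n}E\,k(X_m,Z_m)-n\gamma\Big|\le C\big(\pi_0(\ell^b)+n\big)^\theta .$$

*Conversely, if $(\pi_n,Z_n)$ is a stationary filter and control pair with values in $\mathscr P_b\times U$ and cost $\gamma$, then $Z_n$ attains the minimum in* (21) *at $\pi_n$ almost surely.*

*In particular, if $a>(1+\sqrt5)/2$, these conclusions hold on all laws that integrate $\mathscr V=\ell^a$.*

**Proof.** By (6),

$$\bar V_\alpha(\pi)+(1-\alpha)V_\alpha(\pi^*)=\min_u\Big[\pi(k(\cdot,u))+\alpha\int\bar V_\alpha(\pi M_{u,y})\,\eta(dy)\Big].\tag{22}$$

For $\pi,\pi'\in\mathscr K_R$, apply (19) under the integral. Hölder's inequality and (2) give

$$|\bar V_\alpha(\pi)-\bar V_\alpha(\pi')|\le\sup_u|(\pi-\pi')(k(\cdot,u))|+C2^Jd(\pi,\pi')^\beta+C2^{-J\vartheta}(R+C_0).$$

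By (5) and (18), the functions $\bar V_\alpha$ are equicontinuous and uniformly bounded on $\mathscr K_R$. Choose $\alpha(n)\uparrow1$ so that $(1-\alpha(n))V_{\alpha(n)}(\pi^*)\to\gamma$ and $\bar V_{\alpha(n)}\to V$ uniformly on every $\mathscr K_R$. The limit $V$ is concave and satisfies (18). Since $\theta<1$,

$$\sup_{\pi\in\mathscr P_b}\frac{|\bar V_{\alpha(n)}(\pi)-V(\pi)|}{\pi(\ell^b)}\to0.\tag{23}$$

The bracket in (22) is continuous in $(\pi,u)$. By (23) and (2) it converges, uniformly on $\mathscr K_R\times U$, to the bracket in (21). This proves (21). It also shows that the latter bracket is continuous on $\mathscr K_R\times U$, so a measurable minimizer exists.

Let $\mathfrak d(\pi,u)\ge0$ be the excess of that bracket over its minimum. Under any control,

$$\sum_{m<n}E\,k(X_m,Z_m)=n\gamma+\sum_{m<n}E\,\mathfrak d(\pi_m,Z_m)+V(\pi_0)-EV(\pi_n).\tag{24}$$

By (2) and Jensen's inequality, $E|V(\pi_n)|\le C(\pi_0(\ell^b)+C_0n)^\theta$. The claims on $\gamma$ and $v$ follow.

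For a stationary pair, apply (24) conditionally on $\pi_0$. The uniformly bounded random variables

$$\frac1n\sum_{m<n}E\big[\mathfrak d(\pi_m,Z_m)\wedge1-k(X_m,Z_m)+\gamma\mid\pi_0\big]$$

have nonpositive upper limit. Their common mean is $E[\mathfrak d(\pi_0,Z_0)\wedge1]$, which therefore vanishes by Fatou's lemma. □

## 4. Failure below the threshold

Let $1<b\le a$ and $b(a-1)<1$, so that $(b+1)/a>b$. In the example below, one signal announces both the end of an excursion present at time zero and the start of a much longer excursion. When the two explanations are equally likely, the controller stays uncertain for the duration of the longer one. We first build a countable model and then transfer it to $\mathbb R$.

For $j\ge1$, choose an integer $m_j\ge4^{j+2}$ and put

$$n_j=m_j^{(b+1)/a},\qquad w_j=4^{-j}m_j^{-b},\qquad\lambda_j=\frac{w_j}{m_j}=4^{-j}n_j^{-a},\qquad\zeta_j=\frac{\lambda_j}{n_j}.$$

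Take $m_j$ so large that $n_j\ge2m_j$ and $w_jn_j\ge1$.

Component $j$ is an uncontrolled chain $X^j$ on $\{\mathsf o,\mathsf h,\mathsf f\}$ with a binary output $Y^j$. In its unperturbed form it moves

$$\mathsf o\to\mathsf h,\qquad\mathsf h\to\mathsf f,\qquad\mathsf f\to\mathsf h$$

with probabilities $1/m_j$, $\lambda_j$ and $1/n_j$ respectively, and otherwise stays put. The output is $1$ exactly when it moves. We perturb it as follows: with probability $\zeta_j$, the pair consisting of the new state and the output is drawn uniformly instead. The initial law is $w_j\delta_{\mathsf o}+(1-w_j)\delta_{\mathsf h}$.

Consider the least mean square error in estimating $I\{X_t^j\ne\mathsf f\}$ from $Y^j_1,\dots,Y_t^j$. Let $r_t^j\ge0$ be the amount by which it decreases when $X_0^j$ is also revealed.

**Lemma 4.1.** *For every $j$, $\sum_tr_t^j\ge1/64$.*

**Proof.** Drop the index $j$ and let $m\le t\le n$. Consider first the unperturbed chain. If $X_0$ is revealed, the error is zero. Otherwise, consider the record whose only $1$ is at a time $s\le m$. It has two explanations, one ending at $\mathsf h$ and one ending at $\mathsf f$. Their probabilities are

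$$w(1-1/m)^{s-1}m^{-1}(1-\lambda)^{t-s}\quad\text{and}\quad(1-w)(1-\lambda)^{s-1}\lambda(1-1/n)^{t-s}.$$

Both are at least $\lambda/8$, because $w\le1/4$ and $\lambda n\le1/4$. So each of these $m$ records contributes at least $\lambda/16$ to the error, and the error is at least $w/16$.

The perturbation changes each of the two errors by at most $t\zeta\le w/m$. Thus $r_t\ge w/16-2w/m\ge w/32$. There are at least $n/2$ such $t$, and $wn\ge1$. □

Run all the components independently. Since $\sum_j(w_j+\lambda_j+\zeta_j)<\infty$, the state lies in the countable set $\Sigma$ of sequences with all but finitely many entries equal to $\mathsf h$. The observation lies in the countable set $W$ of binary sequences with finitely many ones. All the transition probabilities $p(i;i',y)$ are positive.

Let $\eta=\bigotimes_j\mathrm{Bernoulli}(2^{-j})$. Component $j$ outputs $1$ with probability at most $2/m_j\le2^{-j}$, so

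$$\sum_{i'}p(i;i',y)\le C\eta(y).\tag{25}$$

Let $\mathscr V_j$ take the values $m_j^a,0,n_j^a$ at $\mathsf o,\mathsf h,\mathsf f$. Its one-step mean is at most $\mathscr V_j-\mathscr V_j^{1-q}+2\cdot4^{-j}$. By subadditivity of concave powers, $\mathscr V=\ell^a=1+\sum_j\mathscr V_j$ satisfies

$$Q\mathscr V\le\mathscr V-\mathscr V^{1-q}+2.\tag{26}$$

For the same reason, the product initial law $\mu$ satisfies $\mu(\ell^b)\le1+\sum_jw_jm_j^b<\infty$.

Let $g(i)=1$ if no entry of $i$ is $\mathsf f$, and $g(i)=0$ otherwise. Take $U=[0,1]$ and $k(i,u)=(u-g(i))^2$. Then

$$V_\alpha(\pi)=\sum_t\alpha^te_t(\pi),\qquad e_t(\pi)=E_\pi\operatorname{Var}\big(g(X_t)\mid Y_1,\dots,Y_t\big).$$

Write $\mathbf h$ for the state with all entries equal to $\mathsf h$.

**Lemma 4.2.** *As $\alpha\uparrow1$, $V_\alpha(\mu)-V_\alpha(\delta_{\mathbf h})\to\infty$. Equation* (21) *has no concave measurable solution with $|V(\pi)|\le C\pi(\ell^b)$.*

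**Proof.** Let $\mu^\xi$ be the conditional law of $X_0$ given $\xi=(X_0^1,\dots,X_0^J)$. Put
$$s_j=E\big[P(X_t^j\ne\mathsf f\mid Y_1^j,\dots,Y_t^j)^2\big]\le1.$$
By induction on $t$, $P(X_t^j=\mathsf f)\le n_j(\lambda_j+\zeta_j)\le2\cdot4^{-j}$. Hence $\prod_js_j\ge\prod_j(1-2\cdot4^{-j})^2\ge1/9$. By independence,

$$e_t(\mu)-Ee_t(\mu^\xi)=\prod_j\big(s_j+r_t^jI\{j\le J\}\big)-\prod_js_j\ge\frac19\sum_{j\le J}r_t^j.$$

These differences are nonnegative, and Lemma 4.1 gives

$$\sum_t\big(e_t(\mu)-Ee_t(\mu^\xi)\big)\ge J/576.\tag{27}$$

Let $T$ be the hitting time of $\mathbf h$. The set $B$ is finite, and every state jumps to $\mathbf h$ with positive probability. So (2) and $\mu(\ell)<\infty$ imply $E_\mu T<\infty$. Revealing $T$ can only reduce the estimation error. Hence, for any $\pi$,

$$V_\alpha(\pi)\ge E_\pi[\alpha^T]\,V_\alpha(\delta_{\mathbf h})\ge V_\alpha(\delta_{\mathbf h})-E_\pi T .$$

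Applying this to $\mu^\xi$ and using (27), we get
$$\liminf_{\alpha\uparrow1}\big(V_\alpha(\mu)-V_\alpha(\delta_{\mathbf h})\big)\ge J/576-E_\mu T.$$
Since $J$ is arbitrary, the first claim follows.

Suppose $V$ is a solution of the stated kind. The dynamics are uncontrolled, so iterating (21) gives

$$V(\pi)+n\gamma=\sum_{t<n}e_t(\pi)+E_0V(\pi M_1\cdots M_n).$$

The last term is concave in $\pi$. By (27), $V(\mu)\ge EV(\mu^\xi)+J/576\ge J/576-C\mu(\ell^b)$ for every $J$. This is impossible. □

**Theorem 4.1.** *Let $1<b\le a$ and $b(a-1)<1$. There is a model satisfying* (A1)–(A3), *with $S=\mathbb R$, countable $W$ and a bounded, continuous, strictly positive density $\varphi$, such that*

$$V_\alpha(\mu)-V_\alpha(\nu)\to\infty\quad\text{as }\alpha\uparrow1$$

*for some $\mu,\nu\in\mathscr P_b$. In this model* (21) *has no concave measurable solution with $|V(\pi)|\le C\pi(\ell^b)$. In particular, this occurs with $b=a$ whenever $1<a<(1+\sqrt5)/2$.*

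**Proof.** Identify $\Sigma$ with $\mathbb Z$. Let $\{\chi_i\}$ be a continuous partition of unity on $\mathbb R$, with $\chi_i=1$ on $[i-\frac14,i+\frac14]$ and $\chi_i=0$ outside $[i-\frac34,i+\frac34]$. Let $\psi_i(z)=\psi(z-i)$, where $\psi$ is a continuous probability density supported in $[-\frac18,\frac18]$. Extend $\mathscr V$ continuously to $\mathbb R$ so that it equals $\mathscr V(i)$ on the support of $\psi_i$ and is at least $\mathscr V(i)$ on the support of $\chi_i$.

Choose a bounded, continuous, positive probability density $\psi_*$, and put $\varpi(i')=\int\chi_{i'}\psi_*$. We take $\psi_*$ to decay so fast that $\int\mathscr V\psi_*<\infty$ and

$$\epsilon(i,y):=\inf_{i'}\frac{p(i;i',y)}{\varpi(i')}>0\quad\text{for all }(i,y).$$

To achieve this, enumerate the pairs $(i,y)$ and make $\varpi(i')$ at most a constant times the minimum of $p(i;i',y)$ over the first $|i'|+1$ pairs. Note that $\epsilon(i,y)\le\sum_{i'}p(i;i',y)$. Define

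$$\varphi(x,z,y)=\frac1{\eta(y)}\sum_i\chi_i(x)\Big[\epsilon(i,y)\psi_*(z)+\sum_{i'}\big(p(i;i',y)-\epsilon(i,y)\varpi(i')\big)\psi_{i'}(z)\Big],$$

and $k(x,u)=\sum_i\chi_i(x)k(i,u)$.

The density $\varphi$ is continuous and positive, and it is bounded by (25). So (A1) and (A3) hold. Since $v-v^{1-q}$ increases on $[1,\infty)$, (26) gives (A2) with $c=1$ and $C_0=2+\int\mathscr V\psi_*$.

A step from $X_n$ can be generated by first drawing a label $I_n$ with probabilities $\chi_i(X_n)$ and then using the $i$-th bracket. The pair $(I_n,Y_n)$ then has exactly the transition probabilities $p(i;i',y)$, and $Ek(X_n,Z_n)=Ek(I_n,Z_n)$. So for initial laws on $\mathbb Z$ the quantities $e_t$ and $V_\alpha$ are unchanged, and the proof of Lemma 4.2 applies. □

**Remark 4.1.** Take $b<a$, for instance $a=3/2$ and $b=5/4$. By (2), a multiple of $\ell^b$ satisfies the Liapunov condition (8) of Borkar (2003). Moreover,
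$$E_x\ell^b(X_n)\le\min\{(\ell^a(x)+C_0n)^{b/a},\ \ell^b(x)+C_0n\}.$$
By dominated convergence, condition (†) of that paper holds on $\mathscr P_b$. Thus all its hypotheses hold, but its Lemma 3.4 fails, and the limits $\hat V,\tilde V$ constructed there are not everywhere finite.

The faulty step is the claim that the cost difference after the coupling time has mean zero. The common control reacts to the observations of only one of the two copies, so the two pairs of state and control need not have the same law.

Borkar and Budhiraja (2004) also assume a moment of order greater than one for $\varphi/\bar\varphi$, where $\bar\varphi=\int\varphi\,d\eta$; see Demirci et al. (2024, Eq. (10)). The example satisfies this uniformly in $x$, because

$$\iint\frac{\varphi^2}{\bar\varphi}\,dz\,d\eta\le E_x\frac1{\eta(Y_1)}\le\prod_j\Big(\frac1{1-2^{-j}}+\frac{2^{j+1}}{m_j}\Big)<\infty .$$

## 5. The continuous time problem

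Let the state $X(t)\in\mathbb R^d$ and the finite dimensional observation $Y(t)$ satisfy

$$dX=m(X,Z)\,dt+\sigma(X)\,dB_1,\qquad dY=h(X)\,dt+dB_2,\qquad Y(0)=0,$$

where $B_1,B_2$ are standard Brownian motions and $B_1,B_2,X(0)$ are independent. We keep the regularity hypotheses of Borkar (2003, Section 4):

- $m$ is bounded, continuous, and Lipschitz in $x$ uniformly in $u$;
- $\sigma$ is bounded and Lipschitz, and $\sigma\sigma^T$ is uniformly positive definite;
- $h\in C_b^2$, and $k$ is continuous with $0\le k\le1$;
- controls are relaxed: $U$ is the set of probability measures on a compact metric space, and $m,k$ are integrals with respect to $u$.

Let $\mathscr L_u$ be the generator of $X$. The only stability assumption is that some $\mathscr V\in C^2(\mathbb R^d)$, with $\mathscr V\ge1$ and $\mathscr V(x)\to\infty$ as $|x|\to\infty$, satisfies

$$\mathscr L_u\mathscr V\le-c\,\mathscr V^{1-1/a}+C_0,\qquad u\in U,\tag{28}$$

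where $c\in(0,1]$. Put $\ell=\mathscr V^{1/a}$ and define $\mathscr P_b$ and $\mathscr K_R$ as before. The cost is $\limsup_{t\to\infty}t^{-1}E\int_0^tk(X(s),Z(s))\,ds$.

A wide sense admissible control is a law $P_0$ of $(Y,Z)$ under which $Y$ is a Brownian motion for the filtration $\{\mathscr G_t\}$ generated by $(Y,Z)$. For $\alpha\in(0,1)$ put $V_\alpha(\pi)=\inf E_\pi\int_0^\infty\alpha^sk(X(s),Z(s))\,ds$. We use the following known facts (Fleming and Pardoux, 1982; Borkar, 1989, Chapter V). None of them involves a stability assumption.

**(F1)** The controls form a compact metrizable set. The expected discounted costs over finite or infinite horizons, and the law of the filter $\pi_t$, depend continuously on the initial law and the control. In particular $V_\alpha$ is continuous and is attained.

**(F2)** The process $\int_0^t\alpha^s\pi_s(k(\cdot,Z(s)))\,ds+\alpha^tV_\alpha(\pi_t)$ is a $\{\mathscr G_t\}$-submartingale. It is a martingale under an optimal control.

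**(F3)** The unnormalized filter is $\mu M_{0,t}$. The kernels satisfy $M_{0,t}=M_{0,s}M_{s,t}$, where $M_{s,t}$ is $M_{0,t-s}$ evaluated at the shifted paths $(Y(s+\cdot)-Y(s),Z(s+\cdot))$. With $\hat h_r=\langle Y(r),h\rangle$, one has $M_{0,t}(x,dz)=\Psi_t(x,z)e^{\hat h_t(z)}dz$. Here $\Psi_t$ is the fundamental solution over $[0,t]$ of

$$\partial_r+\mathscr L_{Z(r)}-\langle\sigma\sigma^T\nabla\hat h_r,\nabla\rangle+\tfrac12|\sigma^T\nabla\hat h_r|^2-\mathscr L_{Z(r)}\hat h_r-\tfrac12|h|^2.\tag{29}$$

## 6. The embedded problem

We sample at integer times and put $M_n=M_{n-1,n}$.

**Lemma 6.1.** *Under* (28) *and* (3), *the estimates* (18) *and* (19) *hold for the continuous time value functions. Moreover, for each $s\in(0,1]$,*

$$\sup E_0\|(\pi-\pi')M_{0,s}\|\to0\quad\text{as }\pi'\to\pi,\tag{30}$$

*where the supremum is over all controls.*

**Proof.** On the event $\mathcal E_K=\{\sup_{r\le1}|Y(r)|\le K\}$, the lower order coefficients in (29) are bounded uniformly over the controls. Since $\sigma$ is Lipschitz, the operator can be written in divergence form with bounded measurable coefficients. For such uniformly parabolic operators, the fundamental solution has two-sided Gaussian bounds and bounded solutions satisfy interior Hölder estimates. The constants depend only on the dimension, the ellipticity and the coefficient bounds (Aronson, 1967, 1968).

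The Gaussian lower bound gives
$$M_1(x,dz)\ge c_R\,I_{\mathcal E_1}\,I\{|z|\le1\}\,dz,\qquad x\in B_R,$$
for some $c_R>0$. The same holds for $M_{n+1}$ with the shifted event, which is independent of $\mathscr G_n$. This is (A3), conditionally on $\mathscr G_n$.

By (28) and concavity, $\mathscr L_u\mathscr V^r\le C_0$ for $0<r\le1$. Hence
$$(\partial_s+\mathscr L_u)(\mathscr V+cs\mathscr V^{1-q})\le2C_0,\qquad0\le s\le1.$$
Put $\mathscr V'=\mathscr V+c\mathscr V^{1-q}$, so that $\mathscr V\le\mathscr V'\le2\mathscr V$. Itô's formula, localization and Fatou's lemma give, under every control,

$$E_x\mathscr V'(X(1))\le\mathscr V(x)+2C_0\le\mathscr V'(x)-\tfrac c2\mathscr V'(x)^{1-q}+2C_0.$$

Given $\mathscr G_n$, the shifted control is again wide sense admissible. So (A2) holds for $M_{n+1}$ conditionally on $\mathscr G_n$, with $(\mathscr V')^q$ in place of the comparable function $\ell$.

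Finally, (4) remains valid, and (F2) gives (6) with an integral in place of the sum. The proofs of Lemmas 2.1 and 3.1–3.5 use only these facts and the linearity of the unnormalized filter. They therefore give (18) and (19).

For (30), the Gaussian upper bound and the Hölder estimate show that the functions $x\mapsto M_{0,s}f(x)$ with $|f|\le1$ form a bounded equicontinuous family, as the paths range over $\mathcal E_K$. So $\|(\pi-\pi')M_{0,s}\|\to0$ uniformly on $\mathcal E_K$. The complement contributes at most $P_\pi(\mathcal E_K^c)+P_{\pi'}(\mathcal E_K^c)$. This is uniformly small for large $K$, since $h$ is bounded. □

**Theorem 6.1.** *Assume the hypotheses of Section 5, including* (28), *and let $1<b\le a$ and $b(a-1)>1$. There are $\gamma\in\mathbb R$, $\theta<1$ and a concave $V:\mathscr P_b\to\mathbb R$, continuous on each $\mathscr K_R$ and satisfying $|V(\pi)|\le C\pi(\ell^b)^\theta$, with the following property. For every $\pi_0\in\mathscr P_b$, the process*

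$$\Xi_t=V(\pi_t)+\int_0^t\big(\pi_s(k(\cdot,Z(s)))-\gamma\big)\,ds$$

*is a $\{\mathscr G_t\}$-submartingale under every wide sense admissible control, and a martingale under at least one. Consequently $V(\pi_0)=\min E\,\Xi_t$ for every $t>0$.*

*The constant $\gamma$ is the optimal ergodic cost, and every control that makes $\Xi$ a martingale is optimal. Conversely, $\Xi$ is a martingale for every stationary optimal pair with values in $\mathscr P_b\times U$ and $E|V(\pi_0)|<\infty$.*

**Proof.** By (F2) with $t=1$,

$$|\bar V_\alpha(\pi)-\bar V_\alpha(\pi')|\le\sup E_0\Big[\int_0^1\|(\pi-\pi')M_{0,s}\|\,ds+|\bar V_\alpha(\pi M_1)-\bar V_\alpha(\pi'M_1)|\Big].$$

By Lemma 6.1 and dominated convergence, the $\bar V_\alpha$ are equicontinuous on each $\mathscr K_R$. As in Theorem 3.1, we obtain $\alpha(n)\uparrow1$, $\gamma$ and $V$ satisfying (23). Also $(1-\alpha(n)^t)V_{\alpha(n)}(\pi^*)\to t\gamma$, and $E\pi_t(\ell^b)\le\pi_0(\ell^b)+C_0t$ because $\mathscr L_u\ell^b\le C_0$.

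It follows that the process in (F2), minus the constant $V_{\alpha(n)}(\pi^*)$, converges to $\Xi_t$ in $L^1$, uniformly over the controls. So $\Xi$ is a submartingale. By (F1) and this uniform convergence, $E\,\Xi_t$ is a continuous function of the control. Any limit point of $\alpha(n)$-optimal controls therefore satisfies $E\,\Xi_t=V(\pi_0)$ for all $t$, and under it $\Xi$ is a martingale.

Since $E|V(\pi_t)|\le C(\pi_0(\ell^b)+C_0t)^\theta=o(t)$, every control has cost at least $\gamma$, with equality when $\Xi$ is a martingale. For a stationary optimal pair with $E|V(\pi_0)|<\infty$, the submartingale $\Xi$ has constant mean and is thus a martingale. □
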